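# How much precision exposes a weakly infeasible Lasserre relaxation: a Monge–Ampère law and Catalan's constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki found a polynomial optimization problem in two variables whose Lasserre relaxations are all weakly infeasible, although solvers return its optimal value. We determine, to leading order, the precision at which this effect stops. We model an inexact solver by allowing a residual $\exp(-\tau r^2)$ in the sum of squares identity at order $r$. The resulting value has a phase transition at $\tau=16G/\pi$, where $G$ is Catalan's constant. Below this threshold it tends to the true optimum. Above it, it tends to $-\infty$ at an exponential rate, which we compute from a Mahler measure. Both statements hold for a class of planar problems containing Waki's. The first holds in every dimension, provided that two constraints are positive lower bounds on $x_1,x_2$ and that adding $x_1x_2\ge0$ makes the quadratic module Archimedean. The proofs rest on a Monge–Ampère inequality for the logarithms of pseudo-moments.

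**Key words:** Semidefinite programming, weak infeasibility, Lasserre's relaxation, Monge–Ampère equation, theta function.

## 1. Introduction

An infeasible semidefinite program (SDP) is weakly infeasible if its equations can be satisfied up to an arbitrarily small residual. Waki [19] showed that every Lasserre relaxation [10] of the polynomial optimization problem (POP)

$$\inf\{-x_1-x_2 \mid x_1\ge \tfrac12,\ x_2\ge\tfrac12,\ x_1x_2\le\tfrac12\} \tag{1}$$

has this property. Nevertheless, SeDuMi returned the optimal value $-3/2$ at the orders $r=3,\dots,10$. Waki proposed these SDPs as test problems, and conjectured that a small perturbation of the objective restores a certificate. To use them as tests, one needs to know how small this perturbation can be.

The contribution of this note is an exact answer to leading order. For (1), the smallest residual with which the bound $-3/2$ can be certified at order $r$ is

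$$\exp\bigl(-(\tau_*+o(1))r^2\bigr),\qquad \tau_*:=\frac{16G}{\pi}=4.6649\ldots,\qquad G:=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}.$$

The same formula holds for every polynomial that is positive on the feasible region of (1) and has no exact certificate. We also find the rate at which the value diverges when the tolerance is smaller. The reason for both results is that the rescaled logarithms of pseudo-moments must satisfy $\det D^2\varphi\ge\pi^2$ when they have a smooth profile $\varphi$ with positive gradient. Apart from convexity, this is the only restriction on such a profile.

The model of an inexact solver follows Lasserre and Magron [12]. That perturbations can restore certificates is known from Lasserre and Netzer [13] and Lasserre [11]. Henrion [6] studies a regularized hierarchy without the Archimedean condition, and Klep, Magron and Schötz [9] give effective bounds in the unconstrained case. These works use bounded moments, Carleman's condition or factorial weights. Pseudo-moments of size $\exp(cr^2)$ lie far outside that range. The ideas that we borrow from other fields are credited in Section 5.

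Section 2 sets up the model. Section 3 states and proves the theorems, using four lemmas proved in the appendices. Section 4 compares the threshold with Waki's computation, and Section 5 contains discussion.

### 1.1. Notation and symbols

Let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$, and let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$. Throughout, $N:=2r$.

For $\alpha\in\mathbb Z^2$ we write $x^\alpha=x_1^{\alpha_1}x_2^{\alpha_2}$, $|\alpha|=|\alpha_1|+|\alpha_2|$ and $s(\alpha)=(-1)^{\alpha_1\alpha_2}$. We call $\alpha$ *even* if both entries are even. The unit vectors are $e_1,e_2$. We put $\Delta:=\{u\in\mathbb R^2\mid u_1,u_2\ge0,\ u_1+u_2\le1\}$ and $H[\gamma]:=\gamma^TH\gamma$. The letters $c,C$, with or without indices, denote positive constants independent of $N$.

## 2. Preliminaries

Let $g_1,\dots,g_m\in\mathbb R[x]$, $g_0:=1$, $K:=\{x\mid g_j(x)\ge0\text{ for all }j\}$ and $r_j:=r-\lceil\deg(g_j)/2\rceil$. Let $M_r$ be the convex cone generated by the polynomials $q^2g_j$ with $\deg q\le r_j$. The union $M=M(g_1,\dots,g_m)$ of these cones is the *quadratic module*. It is *Archimedean* if it contains $R-\sum_i x_i^2$ for some $R$. We use two classical theorems.

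**Theorem 2.1.** (Putinar [18]) *If $M$ is Archimedean and $p>0$ on $K$, then $p\in M$.*

**Theorem 2.2.** (Berg and Maserick [1]) *Let $L$ be a linear functional on $\mathbb R[x_1,x_2]$ that is nonnegative on squares and satisfies $|L(x^\alpha)|\le C^{|\alpha|+1}$ for all $\alpha$. Then $L$ is integration against a compactly supported positive measure.*

For an objective $f$ with $f^*:=\inf_Kf$ and a tolerance $\epsilon>0$, define

$$\delta_r(p):=\inf_{q\in M_r}\|p-q\|_1,\qquad \rho_r(\epsilon):=\sup\{\rho\mid\delta_r(f-\rho)\le\epsilon\}.$$

Thus $\rho_r(\epsilon)$ is the value of the relaxation of order $r$ when a residual $\epsilon$ is accepted. We always take $r$ large compared with the degrees of the data.

Let $M_r^*$ be the cone of linear functionals on $\mathbb R_N[x]$ that are nonnegative on $M_r$. The values of $L\in M_r^*$ on monomials are its *pseudo-moments*, and $\|L\|$ is their largest absolute value. By the Hahn–Banach theorem,

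$$\begin{aligned}\delta_r(p)&=\max\{-L(p)\mid L\in M_r^*,\ \|L\|\le1\},\\ \rho_r(\epsilon)&=\inf\{L(f)+\epsilon\|L\|\mid L\in M_r^*,\ L(1)=1\}.\end{aligned}\tag{2}$$

The second formula follows from the first because $L(1)=0$ implies $L(f)=0$ [19, Lemma 3.2].

For $L\in M_r^*$, the Cauchy–Schwarz inequality shows that $j\mapsto L(q^2h^{2j})$ is log-convex. Hence

$$L(q^2h^2)\le L(q^2)^{1-1/J}L(q^2h^{2J})^{1/J}\qquad(J\ge1,\ \deg q+J\deg h\le r).\tag{3}$$

A sequence $L=L_N\in M_r^*$, defined for infinitely many $N$, is *admissible* if $L(1)=1$ and its *height* $\limsup N^{-2}\log\|L\|$ is finite.

## 3. The precision threshold of the SDP relaxation problems

We consider two conditions. POP (1) satisfies both; see Example 3.9.

**(A)** $n\ge2$, $g_1=x_1-a_1$ and $g_2=x_2-a_2$ with $a_1,a_2>0$, and $M^+:=M(g_1,\dots,g_m,x_1x_2)$ is Archimedean.

**(B)** $n=2$, each $g_j$ contains a monomial $x^{\nu_j}$ divisible by all its other monomials, and the coefficient of $x^{\nu_j}$ has the sign $s(\nu_j)$.

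For $k\ge4$ put

$$\mathfrak m(k):=\int_0^1\operatorname{arcosh}\Bigl(\frac k2-\cos\pi t\Bigr)dt,\qquad \xi(k):=\operatorname{arcosh}\Bigl(\frac k2-1\Bigr).$$

By Jensen's formula, $\mathfrak m(k)$ is the logarithmic Mahler measure of $k-z_1-z_1^{-1}-z_2-z_2^{-1}$. It increases strictly and continuously to $\infty$, and $4\mathfrak m(4)=\tau_*$ by Lemma 3.7 below.

**Theorem 3.1.**

(i) *Assume (A). If $p\in M^+$, in particular if $p>0$ on $K$, then $\delta_r(p)\le\exp(-(\tau_*-o(1))r^2)$.*

(ii) *Assume (B). If $p\notin M$, then $\delta_r(p)\ge\exp(-(\tau_*+o(1))r^2)$.*

**Theorem 3.2.** *Assume (A) and $K\ne\emptyset$, and let $\epsilon_r=\exp(-\tau r^2)$.*

(i) *If $0<\tau<\tau_*$, then $\rho_r(\epsilon_r)\to f^*$ for every $f\in\mathbb R[x]$.*

(ii) *Assume also (B), and let $f=-x_1-x_2$. If $\tau>\tau_*$, then $\rho_r(\epsilon_r)\to-\infty$, and*

$$\lim_{r\to\infty}\frac{\log(-\rho_r(\epsilon_r))}{2r}=\xi(k),\qquad\text{where }4\mathfrak m(k)=\tau.$$

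**Theorem 3.3.** *Assume (A) and (B). Let $\varphi$ be $C^2$ near $\Delta$, with $\varphi(0)=0$ and $\partial_1\varphi,\partial_2\varphi>0$ on $\Delta$. The following are equivalent.*

(i) *For all large $r$ there is $L\in M_r^*$ with $L(1)=1$, such that $N^{-2}\log L(x^\alpha)=\varphi(\alpha/N)+o(1)$ uniformly over even $\alpha\in N\Delta$.*

(ii) *On $\Delta$, the function $\varphi$ is convex and $\det D^2\varphi\ge\pi^2$.*

The proofs use the following four lemmas, which are proved in Appendices A–D. The first is the source of the number $\pi^2$.

**Lemma 3.4.** *Let $H$ be a positive definite $2\times2$ matrix.*

(i) *If $\det H>\pi^2$, then $F_H(\omega):=\sum_{\gamma\in\mathbb Z^2}s(\gamma)e^{-H[\gamma]/2}e^{2\pi i\gamma\cdot\omega}$ is positive on $\mathbb R^2$.*

(ii) *If $\det H=\pi^2$, then the Laurent series*

$$\theta_\nu(X):=\sum_{\alpha\in\mathbb Z^2}(-1)^{\alpha_1(1+\nu_2)+\alpha_2(1+\nu_1)}e^{-H[\alpha+\nu/2]}X^\alpha,\qquad\nu\in\{0,1\}^2,$$

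*satisfy*

$$\theta_{00}^2+X_1\theta_{10}^2+X_2\theta_{01}^2=X_1X_2\,\theta_{11}^2.\tag{4}$$

Part (i) lets us construct functionals, and part (ii) gives a maximum principle.

**Lemma 3.5.** *Assume (B), and put $\nu_0=0$. Let $\psi$ be $C^2$ near $\Delta$ with $\psi(0)=0$. Suppose that $\partial_1\psi,\partial_2\psi>0$, $D^2\psi\succ0$ and $\det D^2\psi>\pi^2$ on $\Delta$. Define*

$$W(\alpha):=\exp(N^2\psi(\alpha/N)),\qquad L^\psi(x^\alpha):=s(\alpha)W(\alpha).$$

*Then for large $N$, all $j$, and all $q=\sum q_\alpha x^\alpha$ of degree at most $r_j$,*

$$L^\psi(q^2g_j)\ge c\sum_\alpha q_\alpha^2\,W(2\alpha+\nu_j).$$

*In particular, $L^\psi\in M_r^*$.*

**Lemma 3.6.** *Assume (A). Let $L$ be admissible and let $\psi$ be continuous near $\Delta$. Let $\mu=\mu_N$ maximize $L(x^\alpha)\exp(-N^2\psi(\alpha/N))$ over even $\alpha\in N\Delta$. Suppose that $\mu/N\to u$, that $u_1+u_2<1$, and that $\psi$ is $C^2$ near $u$. Put $w:=N\nabla\psi(\mu/N)$.*

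(i) *Both entries of $w$ are bounded below.*

(ii) *If $u_1,u_2>0$, $D^2\psi(u)\succ0$ and $\det D^2\psi(u)<\pi^2$, then $w$ is bounded.*

**Lemma 3.7.** *We have $\mathfrak m(4)=4G/\pi$. For each $k\ge4$ there is a continuous function $S_k$ on $\Omega:=\{|u_1|+|u_2|\le1\}$, symmetric in $u_1,u_2$, with the following properties.*

(i) *$S_k(0)=0$, $0\le S_k\le\mathfrak m(k)$, and $S_k=\mathfrak m(k)$ on $\partial\Omega$.*

(ii) *At each interior point, except the origin when $k>4$, the function $S_k$ is smooth, $D^2S_k\succ0$, $\det D^2S_k=\pi^2$, and $\partial_iS_k$ has the sign of $u_i$.*

(iii) *$\partial_1S_k(a,0)=\operatorname{arcosh}(k/2-\cos\pi a)$ for $0<a<1$.*

Under (A), the identity $x_i^2-a_i^2=g_i^2+2a_ig_i$ gives, for $L\in M_r^*$,

$$L(x^{\alpha+2e_i})\ge a_i^2L(x^\alpha)\qquad(i=1,2,\ \alpha\in\mathbb N^2\text{ even},\ |\alpha|\le N-2).\tag{5}$$

We now compare an arbitrary functional with $S_k$.

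**Lemma 3.8.** *Assume (A), and let $L$ be admissible of height $t$.*

(i) *If $k\ge4$ and $t\le\mathfrak m(k)$, then $N^{-2}\log L(x^\alpha)\le S_k(\alpha/N)+o(1)$ uniformly over even $\alpha\in N\Delta$.*

(ii) *If $t<\mathfrak m(4)$, then $L(x_1x_2)>0$ for large $N$.*

*Proof.* Fix $0<\eta<1/4$, and put $u^0=(\eta,\eta)$ and $\psi(u)=S_k((1-\eta)(u-u^0))$. For $u\in\Delta$ the argument of $S_k$ lies in $(1-\eta)\Omega$. Away from $u^0$ we have $\det D^2\psi=(1-\eta)^4\pi^2$. Moreover, $\omega(\eta):=\max_\Delta|\psi-S_k|$ tends to $0$ with $\eta$. Choose maximizers $\mu$ as in Lemma 3.6, and write the maximum as $\exp(N^2\kappa)$.

Every limit point $u$ of $\mu/N$ satisfies $u_1+u_2=1$ or $u=u^0$. Otherwise, Lemma 3.6(i) gives $\partial_i\psi(u)\ge0$, so that $u_1,u_2\ge\eta$. Lemma 3.6(ii) then gives $\nabla\psi(u)=0$, which is impossible for $u\ne u^0$.

(i) Along a subsequence with $u_1+u_2=1$,

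$$\limsup\kappa\le t-\mathfrak m(k)+\omega(\eta).\tag{6}$$

Along a subsequence with $u=u^0$, apply (3) with $q=1$, $h=x^{\mu/2}$ and $J=\lfloor1/(3\eta)\rfloor$. This gives $\limsup\kappa\le t/J$. For all even $\alpha\in N\Delta$,

$$N^{-2}\log L(x^\alpha)\le\kappa+\omega(\eta)+S_k(\alpha/N),$$

and letting $\eta\to0$ proves (i).

(ii) Take $k=4$, and choose $\eta$ with $t-\mathfrak m(4)+2\omega(\eta)<0$. The index $\alpha=0$ shows that $\kappa\ge-\omega(\eta)$, which rules out (6). Hence $\mu/N\to u^0$. Since $k=4$, the function $\psi$ is smooth at $u^0$, and Lemma 3.6(ii) shows that $N\nabla\psi(\mu/N)$ is bounded. As $\nabla\psi(u^0)=0$ and $D^2\psi(u^0)\succ0$, we get $\mu=Nu^0+O(1)$. Maximality of $\mu$ also gives $L(x^{\mu+(2,2)})\le CL(x^\mu)$.

Pass to a subsequence on which $d:=\mu_1-\mu_2$ is constant. By symmetry we may assume $d\ge0$. The sequence $y_j:=L(x_1^d(x_1x_2)^{2j})$ is positive by (5), and it is log-convex. Since $y_{j+1}\le Cy_j$ at $j=\mu_2/2$, we have $y_j\le C^jy_0$ for all $j\le\mu_2/2$.

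By (5), $L(x_1^{d+2})\le a_2^{-2}y_1\le a_2^{-2}CL(x_1^d)$. Log-convexity of $j\mapsto L(x_1^{2j})$ now gives $y_0\le(a_2^{-2}C)^{d/2}$. Using (5) again,

$$L(x_1^{2j}),\ L(x_2^{2j})\le C_1^{j+1}\qquad(j\le\mu_2/2).$$

By Cauchy–Schwarz, a further subsequence converges on $\mathbb R[x_1,x_2]$ to a functional as in Theorem 2.2. Its measure is a compactly supported probability measure that is nonnegative on all $q^2(x_i-a_i)$. By the Weierstrass theorem, it is supported in $\{x_1\ge a_1,\ x_2\ge a_2\}$. Thus the limit of $L(x_1x_2)$ is at least $a_1a_2$. This argument applies to every subsequence of $L$, which proves (ii). □

*Proof of Theorem 3.1.* (i) The function $\delta_r$ is subadditive, and it vanishes on each element of $M$ for large $r$. It therefore suffices to treat $p=q^2x_1x_2$.

Let $0<t<\mathfrak m(4)$, and suppose that $\delta_r(p)>e^{-tN^2}$ for infinitely many $r$. By (2) there are $L\in M_r^*$ with $\|L\|\le1$ and $L(p)<-e^{-tN^2}$. Apply Cauchy–Schwarz, and then (3) with $h=x_1x_2$ and $J=\lfloor(r-\deg q)/2\rfloor$:

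$$|L(p)|\le L(q^2)^{1-1/(2J)}\|q^2\|_1^{1/(2J)}.$$

Hence $L(q^2)\ge e^{-(t+o(1))N^2}$. The functionals $L(q^2\,\cdot)/L(q^2)\in M^*_{r-\deg q}$ form an admissible sequence of height at most $t$, and they are negative at $x_1x_2$. This contradicts Lemma 3.8(ii). Since $\mathfrak m(4)N^2=\tau_*r^2$, the bound follows. Polynomials positive on $K$ belong to $M^+$ by Theorem 2.1.

(ii) For $k\ge4$ and $0<\eta'\le\eta<1/3$, put

$$\psi(u):=(1-3\eta)^{-3}\bigl[S_k\bigl((\eta,\eta')+(1-3\eta)u\bigr)-S_k(\eta,\eta')\bigr].\tag{7}$$

Then $\det D^2\psi=(1-3\eta)^{-2}\pi^2$, so Lemma 3.5 applies, and

$$\log\|L^\psi\|\le(1-3\eta)^{-3}\mathfrak m(k)N^2.\tag{8}$$

Here we take $k=4$ and $\eta'=\eta$. With $c_1:=\partial_1\psi(0)=\partial_2\psi(0)$, we have $W(\alpha)=\exp(c_1N|\alpha|+O(1))$ for each fixed $\alpha$.

Fix an even $d$ larger than the degrees of $p$ and of all $g_j$. For one large $N$, let $L_1$ be the restriction of $L^\psi$ to $\mathbb R_d[x]$. It is positive on every nonzero generator $q^2g_j$ of $M_{d/2}$. Consequently the Gram matrices representing a bounded subset of $M_{d/2}$ are bounded, and $M_{d/2}$ is closed. Separate $p$ from this cone and add a small multiple of $L_1$. We obtain $L_0$ with $L_0(p)<0$ that is positive on all these generators. Extend $L_0$ by zero on monomials of degree greater than $d$, and put

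$$L:=L_0+\lambda L^\psi,\qquad\lambda:=\exp\bigl(-c_1N(d+\tfrac12)\bigr).$$

The form $q\mapsto L_0(q^2g_j)$ is independent of $N$ and involves finitely many coefficients. It is positive definite in the coefficients $q_\alpha$ with $|2\alpha+\nu_j|\le d$. Completing the square gives

$$L_0(q^2g_j)\ge-C\sum_{|2\alpha+\nu_j|>d}q_\alpha^2 .$$

Since $W$ increases in each coordinate, $\lambda W(\gamma)\to\infty$ uniformly over $|\gamma|>d$. Lemma 3.5 therefore gives $L\in M_r^*$ for large $N$. On the other hand, $\lambda W(\gamma)\to0$ for $|\gamma|\le d$, so $L(p)\to L_0(p)<0$. Now use $\delta_r(p)\ge-L(p)/\|L\|$ and (8), and let $\eta\to0$. □

*Proof of Theorem 3.2.* (i) For each $\rho<f^*$, Theorem 3.1(i) gives $\delta_r(f-\rho)\le\epsilon_r$ for large $r$. Evaluation at a minimizer in (2) gives $\rho_r(\epsilon_r)\le f^*+\epsilon_rC^r$.

(ii) Here $\epsilon_r=\exp(-\mathfrak m(k)N^2)$. Let $4<k'<k$, and use (7) with $k'$ in place of $k$. Choose $\eta$ with $(1-3\eta)^{-3}\mathfrak m(k')<\mathfrak m(k)$. By Lemma 3.7(iii), we have $\partial_1\psi(0)\ge\xi(k')$ if $\eta'$ is small. Inserting $L^\psi$ into (2) gives

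$$\rho_r(\epsilon_r)\le1-\exp(N\xi(k')+O(1)).$$

Letting $k'\to k$ proves the lower bound on the rate.

For the upper bound, (3) gives $|L(f)|\le2\|L\|^{1/N}$ whenever $L\in M_r^*$ and $L(1)=1$. Thus $\rho_r(\epsilon_r)$ is finite. For large $r$, choose such an $L$ with

$$L(f)+\epsilon_r\|L\|\le\rho_r(\epsilon_r)+1<0.$$

Then $\epsilon_r\|L\|\le2\|L\|^{1/N}$, so $L$ has height at most $\mathfrak m(k)$. Fix $0<a<1$ and put $J=\lfloor ar\rfloor$. By (3) and Lemma 3.8(i),

$$|L(x_i)|\le L(x_i^{2J})^{1/(2J)}\le\exp\bigl(N(S_k(a,0)/a+o(1))\bigr).$$

Finally, $-\rho_r(\epsilon_r)\le1+L(x_1)+L(x_2)$, and $S_k(a,0)/a\to\xi(k)$ as $a\to0$. □

*Proof of Theorem 3.3.* Assume (ii). Lemma 3.5 applies to $\psi=(1+\eta)\varphi$ for every $\eta>0$. Letting $\eta$ tend to $0$ slowly with $N$ gives (i).

Assume (i). By Cauchy–Schwarz, $L$ is admissible and $\varphi$ is convex on $\Delta$. If the determinant inequality fails, it fails at an interior point $u$. Put $\psi(v)=\varphi(v)+\eta\|v-u\|_2^2$, with $\eta>0$ so small that $\det D^2\psi(u)<\pi^2$. The maximizers in Lemma 3.6 satisfy $\mu/N\to u$. That lemma gives $\nabla\varphi(u)=0$, a contradiction. □

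**Example 3.9.** POP (1) satisfies (B) with $\nu_1=(1,0)$, $\nu_2=(0,1)$ and $\nu_3=(1,1)$. To check (A), put $h=x_1x_2$, so that $g_3=\frac12-h$. Then

$$\tfrac14-h^2=\tfrac12g_3+2h^2g_3+2g_3^2h\in M^+.$$

Also $h^2-x_1^2/4=x_1^2(g_2^2+g_2)\in M$. Hence $1-x_1^2\in M^+$, and likewise $1-x_2^2\in M^+$.

Theorem 3.1 also applies to $p=f+3/2$, which has zeros on $K$. We have $p\notin M$ by [19, Example 3.4]. An Archimedean module contains $f-f^*$ if linear independence of active gradients, strict complementarity and second order sufficiency hold at every minimizer [14, Theorem 9.5.3], [15]. At $(1,\frac12)$ the active gradients $\nabla g_2,\nabla g_3$ form a basis, and $\nabla f=\nabla g_2+2\nabla g_3$. The other minimizer is symmetric. So $p\in M^+$, and

$$\delta_r(f+\tfrac32)=\exp\bigl(-(\tau_*+o(1))r^2\bigr).\tag{9}$$

In particular, $-\frac32\le\rho_r(\epsilon_r)\le-\frac32+\epsilon_r$ for $0<\tau<\tau_*$ and large $r$.

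Now let $q_r:=\sum_{\alpha\in\mathbb N^2,\,|\alpha|\le r}x^{2\alpha}$. On $M_r^*$ we have $\|L\|\le L(q_r)\le(r+1)^2\|L\|$, and $M_r$ is closed. Therefore the least $\epsilon$ with $f+\epsilon q_r-f^*\in M_r$ also has the asymptotics (9). This is a sharp quantitative form of Waki's conjecture [19, Conjecture 5.1].

**Remark 3.10.** Theorems 3.1 and 3.2 are unchanged if $\|\cdot\|_1$ is replaced by norms on $\mathbb R_{2r}[x]$ that differ from it by a factor $\exp(o(r^2))$. Examples are the Euclidean norm of the coefficients and the supremum norm on a fixed ball. Thus $16G/\pi$ does not depend on which of these measures the residual.

## 4. Comparison with the computation result

For a tolerance $\epsilon$, the leading term of (9) places the transition at $r_c=\sqrt{\log(1/\epsilon)/\tau_*}$.

TABLE 1. The transition order predicted by the leading term.

| $\epsilon$ | $10^{-9}$ | $10^{-30}$ | $10^{-60}$ | $10^{-200}$ |
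|---|---|---|---|---|
| $r_c$ | 2.11 | 3.85 | 5.44 | 9.94 |

In [19, Table 1], SeDuMi stops with residuals near $10^{-9}$. It returns about $-713$ at $r=2$, and $-1.5$ from $r=3$ on. This agrees with the first column. Asymptotically, about $2.03\,r^2$ decimal digits are needed before the false certificate disappears.

We have made no new computations and have not estimated the $o(1)$ term, so the comparison at small orders is only indicative. The model concerns residuals. It does not describe other stopping rules, such as the infeasibility test of SDPA reported in [19, Table 3].

## 5. Discussions

**5.1. The source of the threshold.** The sign pattern $s$ is that of the semiordering used in [7], [17, Example 6.3.1] and [19]. It shows that (4) has no nonzero solution in real polynomials. Lemma 3.4 shows that (4) does have a solution in theta functions. Truncating this solution yields the missing product constraint up to a Gaussian error. The same determinant $\pi^2$ governs the positivity of the opposing functional $L^\psi$, which is why the two bounds meet.

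**5.2. Similar results in other fields.** The first half of Appendix A is the classical calculation of the Zak transform of a Gaussian; see [5, Chapter 8]. The touching argument comes from the theory of viscosity solutions [4]. Logarithms of pseudo-moments at a fixed order are studied by tropical methods in [2].

Up to an additive constant, $S_k$ is the Legendre transform of the Ronkin function of $k-z_1-z_1^{-1}-z_2-z_2^{-1}$. Its Monge–Ampère equation is known from amoebas and dimers [16, 8], and $k=4$ corresponds to the entropy of domino tilings [3]. Appendix D only gives a direct derivation of the facts we need.

The following question remains open.

**Problem 5.1.** *For $n\ge3$, take the constraints $x_1,\dots,x_n\ge\frac12$ and $x_1\cdots x_n\le1$, and let $p=R-\sum_i x_i^2$ be positive on $K$. Does $-r^{-2}\log\delta_r(p)$ converge, and is its limit $16G/\pi$?*

## Appendix A. A Proof of Lemma 3.4

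First let $\det H=\pi^2$. Then $H[\gamma]=\pi\bigl(b\gamma_1^2+(\gamma_2-a\gamma_1)^2/b\bigr)$ for some $a\in\mathbb R$ and $b>0$. Put

$$g(t)=e^{\pi(ia-b)t^2},\qquad Z(\omega)=\sum_{j\in\mathbb Z}g(\omega_2+j)e^{2\pi ij\omega_1}.$$

The function $|Z|^2$ is $\mathbb Z^2$-periodic. Its Fourier coefficient at $\gamma$ is

$$\int_{\mathbb R}g(t+\gamma_1)\overline{g(t)}e^{-2\pi i\gamma_2t}\,dt=(2b)^{-1/2}s(\gamma)e^{-H[\gamma]/2},$$

as the substitution $t\mapsto t-\gamma_1/2$ shows. Hence $F_H=\sqrt{2b}\,|Z|^2\ge0$. The terms $j$ and $-1-j$ cancel in $Z(\frac12,\frac12)$, so $F_H(\frac12,\frac12)=0$.

(i) Write $H=H_0+H_1$ with $H_0,H_1\succ0$ and $\det H_0=\pi^2$. Then $F_H$ is the convolution of $F_{H_0}$ with a Gaussian density. Since $F_{H_0}$ is nonnegative and has mean $1$, we get $F_H>0$.

(ii) The coefficient of $X^\gamma$ in $\sum_\nu s(\nu)X^\nu\theta_\nu^2$ is a sum over the triples $(\nu,\alpha,\beta)$ with $\alpha+\beta+\nu=\gamma$. These correspond bijectively to the vectors $\zeta=\alpha-\beta\in\mathbb Z^2$, with $\nu\equiv\gamma+\zeta\pmod2$. The term indexed by $\zeta$ has modulus

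$$e^{-H[\alpha+\nu/2]-H[\beta+\nu/2]}=e^{-(H[\gamma]+H[\zeta])/2}.\tag{10}$$

Its sign is $-1$ raised to the power

$$\nu_1\nu_2+\zeta_1(1+\nu_2)+\zeta_2(1+\nu_1)\equiv\gamma_1\gamma_2+\zeta_1\zeta_2+\zeta_1+\zeta_2\pmod 2.$$

The coefficient is therefore $s(\gamma)e^{-H[\gamma]/2}F_H(\frac12,\frac12)=0$. □

## Appendix B. A Proof of Lemma 3.5

Fix $j$, write $\nu=\nu_j$, and put $v_\alpha=(-1)^{\alpha_1\nu_2+\alpha_2\nu_1}q_\alpha W(2\alpha+\nu)^{1/2}$. Then $s(\nu)L^\psi(q^2x^\nu)=v^TBv$, where

$$B_{\alpha\beta}=\frac{s(\alpha-\beta)\,W(\alpha+\beta+\nu)}{\sqrt{W(2\alpha+\nu)W(2\beta+\nu)}}=s(\alpha-\beta)e^{-H_{\alpha\beta}[\alpha-\beta]/2}.$$

By Taylor's formula, $H_{\alpha\beta}$ is an average of $D^2\psi$ over the segment from $(2\alpha+\nu)/N$ to $(2\beta+\nu)/N$. This segment lies in $\Delta$, so

$$|B_{\alpha\beta}|\le e^{-c_1|\alpha-\beta|^2}.\tag{11}$$

Any other monomial $x^{\nu'}$ of $g_j$ properly divides $x^\nu$. Since $\partial_i\psi>0$, we have $W(\gamma+\nu')\le e^{-c_2N}W(\gamma+\nu)$. By (11), these monomials contribute $O(e^{-c_2N})\|v\|_2^2$ to $L^\psi(q^2g_j)$. It remains to prove $B\succeq cI$.

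Fix an integer $\ell\ge1$. Let $Q$ run over the integer translates of $\{0,\dots,\ell-1\}^2$, and let $v_Q$ be the restriction of $v$ to $Q$. Then

$$\ell^{-2}\sum_Qv_Q^TBv_Q=\sum_{\alpha,\beta}B_{\alpha\beta}v_\alpha v_\beta\prod_{i=1}^2\max\Bigl\{0,1-\frac{|\alpha_i-\beta_i|}{\ell}\Bigr\}.$$

By (11), this differs from $v^TBv$ by at most $C\|v\|_2^2/\ell$, with $C$ independent of $\ell$.

As $N\to\infty$, the block of $B$ on $Q$ differs by $o(1)$, uniformly in $Q$, from a Toeplitz matrix with symbol $F_H$ for some $H\in D^2\psi(\Delta)$. By Lemma 3.4(i) and compactness, all these symbols are at least some $c_0>0$. Since $\ell^{-2}\sum_Q\|v_Q\|_2^2=\|v\|_2^2$, we obtain

$$v^TBv\ge(c_0-o(1)-C/\ell)\|v\|_2^2.$$

Choosing $\ell$ large completes the proof. □

## Appendix C. A Proof of Lemma 3.6

(i) By (5) and the maximality of $\mu$,

$$a_i^2\le L(x^{\mu+2e_i})/L(x^\mu)\le e^{2w_i+O(1)}.$$

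(ii) Choose matrices with $D^2\psi(u)\prec H'\prec H$ and $\det H=\pi^2$. Choose $b>0$ such that the square $\{\|v-u\|_\infty\le3b\}$ lies in the interior of $\Delta$, and $\psi$ is $C^2$ on it with $D^2\psi\preceq H'$. Put

$$\ell=\lfloor bN\rfloor,\qquad X_i=e^{-w_i}x_i\quad(i=1,2),\qquad\Lambda(h)=L(x^\mu h)/L(x^\mu).$$

Negative powers of $x_1,x_2$ are allowed in $h$ as long as $x^\mu h\in\mathbb R_N[x]$.

*Step 1: bounds on $\Lambda$.* Let $N$ be large. If $\|\gamma\|_\infty\le2\ell+3$, then $(\mu+\gamma)/N$ lies in the square and $|\mu+\gamma|\le(1-b)N$. If such a $\gamma$ is even, maximality and Taylor's formula give $\Lambda(X^\gamma)\le e^{H'[\gamma]/2}$.

For such even $\gamma$ and a fixed $h\in\mathbb R[x]$, we also have $\Lambda(X^\gamma h^2)\le e^{O(N)}\Lambda(X^\gamma)$. To see this, apply (3) with $q=x^{(\mu+\gamma)/2}$ and $J$ proportional to $N$. Then use $L(q^2h^{2J})\le\|h\|_1^{2J}e^{O(N^2)}$, and the bound $L(q^2)\ge e^{-O(N)}$ from (5).

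For arbitrary $\gamma$ with $\|\gamma\|_\infty\le2\ell+2$, choose $\nu\in\{0,1\}^2$ such that $\gamma\pm\nu$ are even. Cauchy–Schwarz yields, uniformly in $\gamma$,

$$|\Lambda(X^\gamma)|\le Ce^{H'[\gamma]/2},\qquad|\Lambda(X^\gamma h)|\le e^{O(N)}e^{H'[\gamma]/2}.\tag{12}$$

*Step 2: truncation of (4).* Fix $z\in(0,\infty)^2$ and put $Y_i=z_iX_i$. Let $T_\nu$ consist of the terms of $\theta_\nu(Y)$ with $\|\alpha\|_\infty\le\ell$. Define

$$E:=T_{00}^2+Y_1T_{10}^2+Y_2T_{01}^2-Y_1Y_2T_{11}^2=\sum_{\|\gamma\|_\infty\le2\ell+1}E_\gamma X^\gamma.$$

By (4), each $E_\gamma$ is the negative of a sum of omitted terms. In the notation of (10), every omitted term has $\|\gamma\|_2^2+\|\zeta\|_2^2\ge2\ell^2$. Since $H\succ H'$, for large $N$ we have

$$\sum_\gamma|E_\gamma|e^{H'[\gamma]/2}\le\sum_{\|\gamma\|_2^2+\|\zeta\|_2^2\ge2\ell^2}z^\gamma e^{-((H-H')[\gamma]+H[\zeta])/2}\le e^{-cN^2}.$$

By (12), $|\Lambda(Eh)|\le e^{-cN^2+O(N)}$ for each fixed $h$. In the same way, (10) and the first bound in (12) give $\Lambda(T_{11}^2)=O(1)$.

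*Step 3: the Archimedean certificate.* By (A), we can write $R-x_1^2-x_2^2=h_0+\sigma x_1x_2$, with $h_0\in M$ and $\sigma$ a sum of squares. We have $x_1x_2=\lambda Y_1Y_2$ with $0<\lambda\le e^{O(N)}$. Hence

$$T_{11}^2(R-x_1^2-x_2^2)=T_{11}^2h_0+\lambda\sigma(T_{00}^2+Y_1T_{10}^2+Y_2T_{01}^2)-\lambda\sigma E.$$

Each $x^{\mu/2}T_\nu$ is a polynomial of degree at most $(1-b)r$, and $x_1,x_2\in M$. After multiplication by $x^\mu$, the first two terms on the right therefore lie in $M_r$ for large $N$. By Step 2,

$$\Lambda\bigl(T_{11}^2(x_1^2+x_2^2)\bigr)\le R\Lambda(T_{11}^2)+o(1)=O(1).\tag{13}$$

*Step 4: the contradiction.* If $w$ is unbounded, then by (i) some $w_i$ tends to $\infty$ along a subsequence. By (12), we may assume that $\Lambda(X^\gamma)$ converges to a limit $y_\gamma$ for every $\gamma\in\mathbb Z^2$. This subsequence does not depend on $z$.

By (13), $\Lambda(X_i^2T_{11}^2)=O(e^{-2w_i})\to0$. Since $\Lambda(1)=1$, Cauchy–Schwarz gives $\Lambda(X_iT_{11})\to0$. By (12) and dominated convergence,

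$$\sum_{\alpha\in\mathbb Z^2}e^{-H[\alpha+(1/2,1/2)]}\,y_{\alpha+e_i}\,z^\alpha=0\qquad\text{for all }z\in(0,\infty)^2.$$

This Laurent series converges on $(\mathbb C\setminus\{0\})^2$ and vanishes on the positive quadrant. All its coefficients are therefore zero, which contradicts $y_0=1$. □

## Appendix D. A Proof of Lemma 3.7

Let $(a,b)\ne0$ be an interior point of $\Omega$, and put $A=\cos\pi a$ and $B=\cos\pi b$. For $\lambda\ge0$ define

$$h(\lambda)=B\sqrt{1+\lambda^2\sin^2\pi a}+A\sqrt{1+\lambda^2\sin^2\pi b}.$$

Then $h(0)<2$, and $h(\lambda)/\lambda\to\sin\pi(|a|+|b|)>0$ as $\lambda\to\infty$.

We claim that $h'(\lambda)>0$ for $\lambda>0$. By symmetry let $|a|\ge|b|$. Then $B>0$, $A+B>0$, $\sin\pi a\ne0$ and $|\sin\pi a|\ge|\sin\pi b|$. The claim follows because $t^2/\sqrt{1+\lambda^2t^2}$ increases for $t\ge0$. Thus $h(\lambda)=k/2$ has a unique solution $\lambda(a,b)>0$, and this solution is smooth.

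Put $P=\operatorname{arsinh}(\lambda\sin\pi a)$ and $Q=\operatorname{arsinh}(\lambda\sin\pi b)$. They have the signs of $a$ and $b$, and

$$\cosh(P+i\pi b)+\cosh(Q-i\pi a)=k/2.$$

Differentiate this identity. Since $(P,Q)\ne0$, the two hyperbolic sines that appear are not both zero. The differentials of $P+i\pi b$ and $Q-i\pi a$ are therefore linearly dependent, that is,

$$P_aQ_b-(P_b+i\pi)(Q_a-i\pi)=0.$$

Its imaginary and real parts give $P_b=Q_a$ and $P_aQ_b-P_bQ_a=\pi^2$.

Near the origin, $B\cosh P+A\cosh Q=k/2$ shows that $P$ and $Q$ are bounded. So the closed form $P\,da+Q\,db$ has zero period around the origin. It has a primitive $S_k$ that extends continuously with $S_k(0)=0$. This primitive is symmetric, and even in each variable.

Setting $b=0$ gives (iii). The Hessian has determinant $\pi^2$ on a connected set, and $P_a>0$ on the positive axis. Hence the Hessian is positive definite. For $k=4$, substitution verifies

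$$\lambda=\frac{\sqrt{4-(A-B)^2}}{A+B},\qquad\cosh P=\frac{2+AB-A^2}{A+B},\qquad\cosh Q=\frac{2+AB-B^2}{A+B}.$$

So $S_4$ is also smooth at the origin, and (ii) follows.

Next consider the segment $a+b=t<1$ with $a,b>0$. The derivative of $\operatorname{arsinh}(e^y)$ lies in $(0,1)$, so $|P-Q|\le|\log(\sin\pi a/\sin\pi b)|$. The oscillation of $S_k$ on this segment is therefore at most

$$\int_0^t\bigl|\log\sin\pi a-\log\sin\pi(a+1-t)\bigr|\,da.$$

This tends to $0$ as $t\to1$, by continuity of translation in $L^1$. By (iii), $S_k(t,0)\to\mathfrak m(k)$. Thus $S_k$ extends continuously to $\partial\Omega$ with the value $\mathfrak m(k)$. It increases along rays from the origin, which proves (i).

Finally, let $I(y)=\int_0^{\pi/2}\operatorname{arsinh}(y\sin t)\,dt$. Then $I(0)=0$ and $I'(y)=\arctan(y)/y$, so $I(1)=G$. Since $\operatorname{arcosh}(2-\cos t)=2\operatorname{arsinh}(\sin(t/2))$ on $[0,\pi]$, we get $\mathfrak m(4)=4G/\pi$. □
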